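# On the Cost of Cutting a Text: Optimal Constants for the Shortest Grammar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dębowski (2006) used the length of the shortest context-free grammar for a text as an analog of entropy, up to an error term given by the longest repeat. We ask how large this error can be in comparison with the grammar itself. The length of a grammar is the total length of its productions. We prove that, as this length tends to infinity, the worst-case factor by which the shortest grammar grows is exactly 5/3 when we pass to a prefix or a suffix, 7/4 when we rotate the text or insert one letter, 9/5 when we delete or substitute one letter, and 7/3 when we pass to a substring. Moreover, the excess length of the shortest grammar is at most 9/5 of its vocabulary length, and this constant is optimal too. The upper bounds hold over every alphabet, and all of them are approached by binary texts.

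**Keywords:** shortest grammar, excess length, vocabulary, monotonicity, sensitivity

## 1 Introduction

About twenty years ago, Dębowski (2006) proposed to explain the growth of vocabulary in human texts by Hilberg's (1990) hypothesis that excess entropy grows like the square root of the text length. His argument passes through the length $L(w)$ of the shortest grammar for a text $w$ and the length $L_0(w)$ of its non-initial productions, called the vocabulary. Its combinatorial core consists of the inequalities

$$L(v),\,L(u)\le L(vu)+L^{>1}(vu),\tag{1}$$

$$0\le L(v)+L(u)-L(vu)\le L_0(vu)+L^{>1}(vu),\tag{2}$$

where $L^{>1}(w)$ is the length of the longest string that occurs twice in $w$. The middle expression in (2), the excess length, plays the role of mutual information. Later versions of these bounds also involve the longest repeat (Dębowski, 2007, 2011).

Shannon entropy needs no correction like the one in (1), since a part never has more entropy than the whole. In this article we ask whether grammars really need it. *How much longer than the shortest grammar for a text can the shortest grammar for a part of it be, and by how much can the excess length exceed the vocabulary length?* Inequalities (1) and (2) do not answer this, because the longest repeat can be exponentially longer than the grammar.

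We shall give exact answers. The same method measures the effect of other operations that require a cut in the text. The table lists the worst-case ratios in the limit $L(w)\to\infty$, over any alphabet with at least two letters.

| Quantity, for $w=vu$ | Worst ratio to $L(w)$ |
|---|---|
| $L(v)$ or $L(u)$ | $5/3$ |
| $L(uv)$, or $L$ after one insertion | $7/4$ |
| $L$ after one deletion or one substitution | $9/5$ |
| $L$ of a substring of $w$ | $7/3$ |
| $L(v)+L(u)$ | $14/5$ |

The closest earlier result is due to Akagi, Funakoshi and Inenaga (2023), who studied the sensitivity of compressors to single edits. For the same length function, they proved that one edit at most doubles $L$, and they gave no lower bound. The second and third rows of the table close this gap. They show that the constant 2 is not optimal and that insertion is cheaper than the other two edits. We know of no earlier determination of any constant in the table.

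Related questions have been studied for other measures of repetitiveness. Substring complexity is monotone (Kociumaka, Navarro and Prezza, 2023), whereas the size of the smallest string attractor is not (Mantaci et al., 2021). Deleting a prefix can enlarge the Lempel–Ziv factorization by a logarithmic factor (Shibata and Fujie, 2026).

The difficulty lies in the lower bounds. Finding the shortest grammar is NP-hard (Charikar et al., 2005), and the usual estimates of its length lose at least a constant factor, which we cannot afford. We therefore construct texts in which every pair of adjacent letters reveals the production it comes from. For such texts, the symbols of an arbitrary competing grammar can be charged to our productions with negligible loss.

The material is arranged as follows:

- In section 2, we fix the definitions and state the main theorems.
- In section 3, we construct the extremal texts.
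- In section 4, we transfer them to the binary alphabet.
- In section 5, we discuss the results and some open problems.

All proofs are given in the appendix.

## 2 The shortest grammar and the cost of a cut

A *grammar* for a nonempty string $w$ is an acyclic context-free grammar with one production per nonterminal, whose initial symbol expands into $w$ (Kieffer and Yang, 2000). Its *length* is the total number of symbols in its productions. Its *vocabulary length* is the same total without the initial production. We write $L(w)$ for the least length of a grammar for $w$, and $|w|$ for the length of $w$.

For example, the text $\mathtt{abc1abc2abc}$ has the grammar

$$b_0\mapsto b_1\mathtt{1}b_1\mathtt{2}b_1,\qquad b_1\mapsto\mathtt{abc}$$

of length 8. Its prefix $\mathtt{abc1abc2ab}$ needs length 9. The cut has damaged one token of $b_1$, and the remainder of that token must be paid for, although $b_1$ is still needed elsewhere. In a deep grammar, one cut can damage a token of every nonterminal at once. The first theorem limits the total damage.

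**Theorem 1** *Let $w=vu$, where $v$ and $u$ are nonempty strings over any alphabet. Let $L_0(w)$ be the vocabulary length of any shortest grammar for $w$. Let $w^+$, $w^-$ and $w^*$ arise from $w$ by inserting, deleting and substituting one letter, respectively, and let $x$ be a nonempty substring of $w$. Then*

$$L(v),\ L(u)\le L(w)+\tfrac23L_0(w),\tag{3}$$

$$L(uv),\ L(w^+)-1\le L(w)+\tfrac34L_0(w),\tag{4}$$

$$L(w^-),\ L(w^*)\le L(w)+\tfrac45L_0(w),\tag{5}$$

$$L(x)\le L(w)+\tfrac43L_0(w),\tag{6}$$

$$L(v)+L(u)\le L(w)+\tfrac95L_0(w).\tag{7}$$

Inequality (7) bounds the excess length by the vocabulary length alone. Our main result is that all five coefficients are optimal.

**Theorem 2** *Take any of the eight quantities on the left of (3)–(7), and let $\theta$ be the corresponding coefficient of $L_0(w)$. There is a sequence of instances, with all strings binary, along which $L(w)\to\infty$ and the ratio of that quantity to $L(w)$ tends to $1+\theta$.*

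Since $L_0(w)\le L(w)$, Theorems 1 and 2 give the table of section 1. They also show that no coefficient can be lowered at the price of an additive term $o(L(w))$. In particular, (1) and (2) fail by constant factors if the longest repeat is simply omitted.

The cost of a cut can also be compared with the length of the text.

**Theorem 3** *(i) If $|w|=n\ge2$ and $w'$ is a nonempty substring, a rotation, or a one-letter edit of $w$, then*

$$L(w')\le L(w)+4\sqrt{2n}+1.$$

*(ii) For every $d\ge1$ there are a string $t$ and a letter $a$, over an alphabet of size $4d+1$, such that*

$$|ta|=2d^2+8d+1,\quad L^{>1}(ta)=2d+1,\quad L(ta)\le7d+1,\quad L(t)\ge9d-1.$$

Thus, over unrestricted alphabets, inequality (1) is attained up to an additive 3 for arbitrarily long repeats, and the largest cost of a cut has order $\sqrt n$. The same order is known for the additive sensitivity of string attractors (Fujie et al., 2025).

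## 3 Ladders

To make a cut expensive, we need a grammar in which one path of the derivation tree visits almost all nonterminals. Each of them must also be used off that path, so that it cannot be discarded. A similar tension between computing all partial products and computing one distinguished product appears in prefix circuits (Snir, 1986).

A *ladder* consists of a letter $w_0$ and strings $w_1,\dots,w_d$. Each $w_i$, $i\ge1$, is given as a concatenation of at least two *constituents*. Every constituent is a letter or an earlier string $w_k$, and at least one constituent is $w_{i-1}$. If each $w_i$ has $r$ constituents, then

$$L(w_d)\le rd.\tag{8}$$

A boundary between consecutive constituents is called a *joint* of $w_i$. Its *digram* is the ordered pair of letters on its two sides. The ladder is *marked* if all the joints of $w_1,\dots,w_d$ have different digrams.

We use four ladders, which depend on a large integer $m$.

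In ladders A and D, the index $i$ runs in lexicographic order through the pairs $(c,j)$ with $1\le c\le m^2$ and $0\le j\le m$. Hence $d=m^2(m+1)$. The symbols $w_{c,j}$ with $c\le0$ denote distinct letters, and $w_0:=w_{0,m}$. Each row $c$ begins with

$$w_{c,0}=\mathtt{l}_c\,w_{c-1,m}\,\mathtt{r}_c,$$

where $\mathtt l_c$ and $\mathtt r_c$ are new letters. For $j\ge1$ we put

$$\text{A:}\qquad w_{c,j}=w_{c-3,j}\;w_{c-1,j}\;w_{c,j-1},$$

$$\text{D:}\qquad w_{c,j}=w_{c,j-1}\;w_{c-j,j}\;w_{c,j-1}.$$

The latter is a variant of the recursion that defines Zimin words.

In ladders B and C we have $d=m^2$, and $w_{-5m},\dots,w_0$ are distinct letters. For $1\le i\le d$ we put

$$\text{B:}\qquad w_i=w_{i-5m}\;w_{i-m}\;w_{i-1}\;w_{i-5m-1},$$

$$\text{C:}\qquad w_i=w_{i-5m}\;w_{i-m}\;w_{i-1}\;w_{i-2m}\;w_{i-5m-1}.$$

Thus $r=3,4,5,3$ for A, B, C, D, respectively. Each ladder uses only $o(d)$ letters as $m\to\infty$.

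**Theorem 4** *For sufficiently large $m$, all four ladders are marked.*

Let $\alpha_i$ be the part of $w_i$ before the last constituent equal to $w_{i-1}$. Let $\beta_i$ be the part after the first such constituent. Define the *wings*

$$\lambda_i:=\alpha_i\alpha_{i-1}\cdots\alpha_1,\qquad \rho_i:=\beta_1\beta_2\cdots\beta_i.$$

Then $\lambda_iw_0$ is a prefix and $w_0\rho_i$ is a suffix of $w_i$. In ladders A, B and C we have $w_i=\lambda_iw_0\rho_i$. In ladder D the wings overlap. We write $\lambda:=\lambda_d$ and $\rho:=\rho_d$, and we let $\#$ denote a new letter.

**Theorem 5** *As $m\to\infty$, the following bounds hold for the respective ladders:*

$$\text{A:}\qquad L(\lambda)\ge5d-o(d),\tag{9}$$

$$\text{B:}\qquad L(\lambda w_0\#\rho),\ L(\rho\#\lambda w_0)\ge7d-o(d),\tag{10}$$

$$\text{C:}\qquad L(\lambda\#\rho)\ge9d-o(d),\qquad L(\lambda w_0),\ L(\rho)\ge7d-o(d),\tag{11}$$

$$\text{D:}\qquad L(\rho\#\lambda)\ge7d-o(d).\tag{12}$$

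## 4 Binary texts

The alphabets of the ladders grow with $m$. To remove this feature, we need a binary encoding that does not lose a constant factor. Number the letters $1,\dots,\sigma$, and define the homomorphism

$$\phi(a):=1\,0^{2a}\,1\,0^{2a+1}\,1.$$

The middle 1 of $\phi(a)$ is called its *anchor*.

Unary encodings of letters were used for grammars by Bannai et al. (2021). Baliga, Xie and Byju (2026, section 4.3) decode a binary grammar without enlarging it, by keeping the pieces that contain two anchors. The first inequality below rests on the same idea. We also need the encoding to tolerate an edit.

**Theorem 6** *For every nonempty string $w$ over $\{1,\dots,\sigma\}$,*

$$L(w)\le L(\phi(w))\le L(w)+9\sigma.\tag{13}$$

*Moreover, let $v$ and $u$ be nonempty strings over this alphabet. Suppose that $z=\phi(v)\,0\,\phi(u)$, or that $z$ arises from $\phi(v)\phi(\sigma)\phi(u)$ by deleting the anchor of the displayed $\phi(\sigma)$ or changing it into 0. Then*

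$$L(z)\ge L(v\#u)-1.\tag{14}$$

Since our ladders have $\sigma=o(d)$, Theorem 2 follows by comparing (8) with Theorem 5.

## 5 Conclusions

We have determined how far the length of the shortest grammar can depart from three properties of entropy: monotonicity, indifference to the order of two blocks, and stability under a change of one letter. We have also found the optimal linear bound for the excess length in terms of the vocabulary length. This bound can be averaged over any stationary distribution without an assumption about repeats.

The proofs explain why insertion is cheaper than deletion. A damaged nonterminal can be replaced by its two halves. If no letter is lost at the cut, then an undamaged token is restored by two symbols. If a letter is lost, then three are needed.

These are worst-case results, and we make no claim about natural texts. By Theorem 3, a cut can enlarge the grammar by a fixed factor greater than 1 only if $L(w)=O(\sqrt{|w|})$. On the other hand, the largest additive cost has the same order as the excess entropy postulated by Hilberg.

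Some questions remain open. If only the last letter may be removed, then over unrestricted alphabets Theorems 1 and 3 place the worst asymptotic ratio between $9/7$ and $5/3$. We do not know its value. Nor do we know the constants for several simultaneous edits, or the order of the largest additive cost over a fixed alphabet.

## Appendix A: Proofs

We use some standard properties of a shortest grammar. All its nonterminals are reachable and have different expansions. Every non-initial nonterminal has a production of length at least 2 and occurs at least twice in the productions. Otherwise a deletion or a substitution would shorten the grammar.

We identify nonterminals with their expansions, and nodes of the derivation tree with intervals of the text. Two nodes are nested or disjoint. A string that occurs only once in the text lies in no internal node other than the root. In our constructions, nonterminals with an empty expansion are tacitly erased.

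### Proof of Theorem 1

Fix a shortest grammar for $w$ and an occurrence of a letter $a$ in $w$. Let $b_0,b_1,\dots,b_k$ be the nonterminals on the path from the root to that occurrence. They are distinct, and their rules have the form

$$b_j\mapsto\gamma_j\,b_{j+1}\,\delta_j,\qquad b_{k+1}:=a.$$

Put $r_j:=|\gamma_j|+|\delta_j|+1$. All sums below run over $1\le j\le k$, so $\sum r_j\le L_0(w)$.

*First construction.* Replace the initial production by

$$\gamma_0\gamma_1\cdots\gamma_k\;a\;\delta_k\cdots\delta_1\delta_0.$$

Whenever $\gamma_j$ or $\delta_j$ with $j\ge1$ has more than two symbols, introduce a nonterminal for it, and use that nonterminal both here and in the production of $b_j$. The length of the grammar increases by $\sum(p_j+q_j)$, where $p_j:=\min(|\gamma_j|,2)$ and $q_j:=\min(|\delta_j|,2)$. Since $p_j,q_j\le2$ and $p_j+q_j\le r_j-1$, we have

$$p_j,\,q_j\le\tfrac23r_j,\qquad p_j+q_j\le\tfrac45r_j.$$

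The letter $a$ now stands in the initial production. Deleting or substituting it proves (5).

Next let $a$ be the last letter of $v$. Applying the construction to one side at a time gives

$$L(v)\le|\gamma_0|+1+L_0(w)+\sum p_j,\qquad L(u)\le|\delta_0|+L_0(w)+\sum q_j.$$

As $L(w)=|\gamma_0|+1+|\delta_0|+L_0(w)$, we obtain (3) and (7).

*Second construction.* Keep the same $a$. If $k=0$, change nothing. Otherwise, for $1\le j\le k$ use the rules

$$b_j'\mapsto\gamma_jb'_{j+1},\qquad b_j''\mapsto b''_{j+1}\delta_j,\qquad b_j\mapsto b_j'b_j'',$$

where $b'_{k+1}:=a$ and $b''_{k+1}$ is empty. Take $\gamma_0b_1'b_1''\delta_0$ as the initial production. The length increases by at most $3k$.

In both constructions the initial production splits into a part for $v$ and a part for $u$. The smaller of the two increases is at most

$$\tfrac34\sum(r_j-1)+\tfrac14\cdot3k=\tfrac34\sum r_j.$$

Swapping the two parts, or inserting a letter between them, proves (4). Here the cut can be placed anywhere inside $w$, and an insertion at either end of $w$ costs at most 1.

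*Substrings.* We may assume $|x|\ge2$. Let $b$ label the lowest node containing a fixed occurrence of $x$. Its production contains a string $b'\eta b''$, where $b'$ covers the first letter $a'$ of $x$ and $b''$ covers the last letter $a''$. Descending to these two letters, we write $x$ as the expansion of

$$a'\,\delta_k\cdots\delta_1\;\eta\;\gamma_1\cdots\gamma_l\,a''.$$

Here the $\delta_j$ are proper suffixes of the productions on the first path, and the $\gamma_j$ are proper prefixes of those on the second path. Make this string the initial production, and keep only the rules of the proper descendants of $b$. The discarded production of $b$ pays for $a'$, $\eta$ and $a''$.

A retained production of length $r$ contributes at most one prefix and one suffix. If they do not overlap, they cost at most $r$. If they overlap, the production is $\xi_1\xi_2\xi_3$ with three nonempty parts, and the contributions are $\xi_1\xi_2$ and $\xi_2\xi_3$. For $|\xi_2|=1$ they cost $r+1$. For $|\xi_2|\ge2$ we introduce a nonterminal for $\xi_2$, and the cost is $|\xi_1|+|\xi_3|+3\le r+1$. In both overlapping cases $r\ge3$, so $r+1\le\frac43r$. Summing over the retained productions proves (6). ∎

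### Proof of Theorem 4

*Ladders A and D.* No constituent other than $\mathtt l_c$ ends with $\mathtt l_c$, and none other than $\mathtt r_c$ begins with $\mathtt r_c$. So the two digrams at the joints of $w_{c,0}$ occur at no other joint. It remains to consider $j\ge1$. In both ladders, the last letter of $w_{c,j}$ determines $c$, also when $c\le0$.

In D the first letter determines $c$ as well. The two joints of $w_{c,j}$ therefore reveal the pairs $(c,c-j)$ and $(c-j,c)$. These pairs are all different.

In A the first letter of $w_{c,j}$ determines $j$ and $c\bmod3$. Hence a digram reveals the row of the left constituent, the column of the right constituent, and the difference of their rows modulo 3. This difference is 2 at the first joint and 1 at the second. So the digram determines the joint.

*Ladders B and C.* Put $p:=5m$. The first letter of $w_k$ determines $k\bmod p$, and the last letter determines $k\bmod(p+1)$. By the Chinese remainder theorem, the digram between constituents $w_{i-g}$ and $w_{i-h}$ determines

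$$i+gp-h(p+1)\pmod{p(p+1)}.$$

The pairs $(g,h)$ that occur are

$$(1,5m+1),\quad(m,1),\quad(2m,5m+1),\quad(1,2m),\quad(5m,m).$$

Modulo $p(p+1)=25m^2+5m$, their offsets $gp-h(p+1)$ are respectively

$$0,\quad5m^2,\quad10m^2,\quad15m^2,\quad20m^2,$$

up to $O(m)$. Since $1\le i\le m^2$, the residue determines both $(g,h)$ and $i$ when $m$ is large. ∎

### Proof of Theorem 5

**Ranks.** In a marked ladder, give *rank* $i$ to the digrams at the joints of $w_i$. The rank of a substring of $w_d$ is the largest rank of a digram in it. Single letters have rank 0. By induction, the digrams inside the constituents of $w_i$ have rank less than $i$. So each digram of rank $i$ occurs exactly once in $w_i$, and we obtain:

> **(R)** A segment of $w_i$ has rank $i$ if it crosses a joint of $w_i$, and a smaller rank otherwise. A string of rank $i$ occurs at most once in $w_i$.

**Blocks and outer nodes.** Consider a text $t$ made of one or more *parts*, separated by distinct new letters. The parts are the left wing, the right wing, or both, and possibly some copies of strings $w_i$. Such copies will be needed only for Theorem 3.

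If $t$ uses $\lambda w_0$ as its left wing, we write $\lambda_i$ for $\lambda_iw_0$ throughout. In all cases considered, for $i\ge1$, the string $\lambda_i$ is a proper prefix of $w_i$ and $\rho_i$ is a proper suffix. Let $\Lambda_i$ be the occurrence of $\lambda_i$ at the end of the left wing. Let $R_i$ be the occurrence of $\rho_i$ at the beginning of the right wing.

Partition $t$ into $N$ *blocks*. These are the constituents of the strings $\alpha_i$ and $\beta_i$ that make up the wings, the letter $w_0$ if appended, the additional copies of strings $w_i$, and the separators.

Fix a shortest grammar for $t$. A node is *outer* if it does not lie inside a block. A nonterminal is *outer* if it labels some outer node, and *inner* otherwise. If the root contains a separator, give it rank $\infty$. Every other outer node lies in $\Lambda_d$ or in $R_d$.

An outer node that lies in $\Lambda_i$ but not in $\Lambda_{i-1}$ starts in a block of $\alpha_i$ and extends beyond it. It thus crosses a joint of $w_i$. By (R) and symmetry:

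> **(O)** The rank of an outer node in $\Lambda_d$ is the least $i$ such that the node lies in $\Lambda_i$. The same holds for $R_d$ and $R_i$. Consequently, a nonterminal labels at most one outer node in each wing.

**A bound for disjoint wings.** Suppose that the prefix $\lambda_i$ and the suffix $\rho_i$ of $w_i$ are disjoint for all $i$, as in ladders A, B and C. By (R) and (O), each outer nonterminal then labels exactly one outer node.

For a block $I$, call the maximal nodes inside $I$ its *pieces*, and let $k(I)$ be their number. The children of outer nodes are exactly the pieces and the outer nodes other than the root. Let $\omega(b):=1$ for an outer nonterminal $b$, and let $\omega(b)$ be the length of the production for an inner one. Then

$$L(t)=N-1+\sum_I\bigl(k(I)-1\bigr)+\sum_b\omega(b)\ \ge\ N-1+\sum_{i=1}^d\chi_i,\tag{15}$$

where $\chi_i$ collects the terms of the blocks equal to $w_i$ and of the nonterminals of rank $i$.

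Let $\kappa_i$ be the least price of a partition of $w_i$ into segments, under the following rules. A segment inside a constituent has price 1. Any other segment has price 2, and it must lie in the prefix $\lambda_i$ or in the suffix $\rho_i$. The prefix is allowed only if $t$ has a left wing, and the suffix only if $t$ has a right wing. We claim that

$$\chi_i\ge\kappa_i\quad\text{whenever at least two blocks equal }w_i.\tag{16}$$

Among these blocks choose $I$ with the least $k=k(I)$. Start with its partition into pieces. As long as some segment is a node with an inner label of rank $i$, replace it by its children. Suppose that this takes $s$ steps and ends with $f$ segments, of which $f'$ have rank $i$. These $f'$ segments have outer labels. By (O) and (R) they lie in an allowed wing of $w_i$. Hence $f+f'\ge\kappa_i$.

By (R), all nodes of rank $i$ inside $I$ have different labels. The productions of the replaced nodes have total length $f-k+s$. Therefore

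$$\chi_i\ge2(k-1)+(f-k+s)+f'=f+f'+(k+s-2).$$

If $k=1$ and $s=0$, then $w_i$ itself is an outer nonterminal of rank $i$. This is impossible by (O), because $\lambda_i$ and $\rho_i$ are shorter than $w_i$. So $k+s\ge2$, and (16) follows.

For every text in (9)–(11), all but $o(d)$ strings $w_i$ occur as at least two blocks. It remains to estimate $N$ and $\kappa_i$ for $i\ge2$.

*Ladder A.* Here $N=2d-o(d)$. A partition with no segment of price 2 has at least three segments. A segment of price 2 cannot cover all of $w_i$. So $\kappa_i\ge3$, and (15) gives (9).

*Ladder B.* Here $N\ge3d$. A partition with no segment of price 2, or with at least two of them, has price at least 4. If there is exactly one, it lies in one wing. The other wing meets at least two constituents, so two more segments are needed. So $\kappa_i\ge4$, which gives (10).

*Ladder C.* For each of the three texts, some letter of the central constituent $w_{i-1}$ lies outside the allowed wings. The segment containing that letter has price 1 and lies inside the central constituent. The segments to its left cover two whole constituents, so their total price is at least 2. The same holds on its right. So $\kappa_i\ge5$. We have $N\ge4d$ for $\lambda\#\rho$, and $N\ge2d$ for the other two texts. This gives (11).

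**Ladder D.** Let $t=\rho\#\lambda$. The wings overlap, so a nonterminal may label an outer node in each of them, and we need a different count.

A *slot* is a place between two consecutive symbols of a production. Thus $L(t)$ is the number of slots plus the number of nonterminals. Each boundary between adjacent letters of $t$ is *made* by the lowest node containing both letters, at a definite slot of that node's production.

Call $i=(c,j)$ *regular* if $j\ge1$ and $c\le m^2-m$. For such $i$ write $w_i=UXU'$, where $U$ and $U'$ are the two constituents equal to $w_{i-1}$. The string $w_i$ is the middle constituent of $w_{c+j,j}$. Let $M_i$ be the corresponding block of the left wing. We have three *copies* of $w_i$, each of which contains both joints:

- $\Lambda_i$, which contains $U$ and lacks the last letter of $w_i$;
- $R_i$, which contains $U'$ and lacks the first letter of $w_i$;
- $M_i$, which is complete.

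*Step 1: selecting slots.* We select the following boundaries and name the sets of slots that make them.

- $E$: the joint between $U$ and $X$, in all three copies.
- $F$: the joint between $X$ and $U'$, in all three copies.
- $S$: in each of $\Lambda_i$ and $M_i$ where $U$ is not a node, the right end of the largest node inside $U$ that contains the first letter of $U$.
- $T$: in each of $R_i$ and $M_i$ where $U'$ is not a node, the left end of the largest node inside $U'$ that contains the last letter of $U'$.

A selected boundary is *local* if the node making it lies inside the respective copy. Otherwise it is *remote*. By (O), a remote boundary is made by an outer node of rank greater than $i$.

A local boundary is made by a node of rank $i$. For $E$ and $F$ this follows from (R). For $S$, the node contains the first letter of $U$ and does not lie inside $U$, so its label is a prefix of $w_i$ longer than $U$. For $T$, its label is likewise a suffix longer than $U'$.

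*Step 2: no slot is counted twice.* Assign to every slot of an outer nonterminal a *home*, namely the boundary that it makes in an outer node. A choice arises if the nonterminal labels an outer node in both wings. Let $k$ be its rank. We choose the node in $R_d$ if the slot falls strictly inside the first constituent of $w_k$, and the node in $\Lambda_d$ otherwise. The position of the slot in $w_k$ is well defined by (R).

Such a rank $k$ is not of the form $(c,0)$. Indeed, an outer node of that rank in $\Lambda_d$ contains $\mathtt l_c$, which does not occur in $\rho_{c,0}$.

Every remote boundary is the home of its slot. We need to check this only when there is a choice, for some rank $k>i$. A boundary inside $R_i$ lies inside $R_{k-1}$, hence strictly inside the first constituent of $w_k$. A boundary inside $\Lambda_i$ or $M_i$ lies inside the middle or the last constituent of $w_k$. In both cases our rule chooses the boundary in question.

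Let the *zone* $Z_i$ consist of the two joints in $\Lambda_i$, the two joints in $R_i$, and all boundaries strictly inside three blocks: $U$ in $\Lambda_i$, $U'$ in $R_i$, and $M_i$. The zones of different regular indices are disjoint, and $Z_i$ contains all boundaries selected for $i$.

Now suppose that the slot of a local boundary belongs to an outer nonterminal. By (O), the outer nodes with this label lie in $\Lambda_i$ or $R_i$. For a slot in $E\cup F$, the home is therefore a joint in one of these copies. For a slot in $S$, the label is a prefix of $w_i$, so by (R) it does not occur in $\rho_i$. The home then lies strictly inside $U$ in $\Lambda_i$. The case of $T$ is symmetric.

Thus every slot selected for $i$ either belongs to an inner nonterminal of rank $i$ or has its home in $Z_i$. No slot is selected for two indices.

For one index $i$, two different selected boundaries can share a slot only if both are local. Indeed, two remote ones would both be its home, and a local and a remote one have labels of different ranks. By (R), local boundaries sharing a slot occupy the same position of $w_i$. Hence $E$, $F$, $S$ and $T$ are disjoint.

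*Step 3: counting for one index.* Among the nonterminals of rank $i$ that occur in $w_i$, let $n_p$ be the number of proper prefixes of $w_i$, $n_s$ the number of proper suffixes, and $n_m$ the number of those that are neither prefixes nor suffixes. These classes are disjoint by (R). For every $k\ge1$, put $\nu_k:=1$ if $w_k$ is a nonterminal and $\nu_k:=0$ otherwise. By Step 2, $L(t)$ is at least the sum over regular $i$ of

$$\psi_i:=(|E|+|S|+n_p)+(|F|+|T|+n_s)+n_m+\nu_i.$$

We make three observations.

(a) *If $U$ is a node neither in $\Lambda_i$ nor in $M_i$, then $|S|+n_p\ge2$.* Two boundaries were selected for $S$. If they share a slot, its nonterminal is a prefix of $w_i$ of rank $i$. This prefix is proper, since it lies in $\Lambda_i$.

(b) *If $|E|=1$, then $n_m\ge1$ and the hypothesis of (a) holds.* The shared nonterminal has rank $i$ and occurs in both $\lambda_i$ and $\rho_i$. By (R) it is neither a prefix nor a suffix of $w_i$. Its nodes in $\Lambda_i$ and $M_i$ overlap $U$ without being nested with $U$, so $U$ is not a node there.

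(c) *We always have $|E|+|S|+n_p\ge3$.* By (a) and (b), only the case $|E|=2$, $S=\emptyset$ needs attention. Then $U$ is a node in both $\Lambda_i$ and $M_i$. Two copies share a slot of $E$, and at least one of them is $\Lambda_i$ or $M_i$. In that copy the node making the joint must contain $U$, so its label is a prefix of $w_i$. This label does not occur in $\rho_i$. So the two copies are $\Lambda_i$ and $M_i$, the prefix is proper, and $n_p\ge1$.

Symmetrically, $|F|+|T|+n_s\ge3$. Hence $\psi_i\ge6+\nu_i$.

If $\nu_{i-1}=0$, then $U$ is not a node in any copy, so (a) gives $|S|+n_p\ge2$. By (b) we also have $|E|+n_m\ge2$. In this case $\psi_i\ge7+\nu_i$. Altogether,

$$\psi_i\ge7+\nu_i-\nu_{i-1}.$$

The sum over the regular indices of one row telescopes to at least $7m-1$. Therefore $L(t)\ge(m^2-m)(7m-1)=7d-o(d)$, which is (12). ∎

### Proof of Theorem 6

The strings $0^2,\dots,0^{2\sigma+1}$ can be generated by $2\sigma$ productions of length 2. Each $\phi(a)$ then needs a production of length 5. This proves the upper bound in (13).

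In $\phi(w)$, the number of zeros between two consecutive ones determines the roles of both. If it is 0, neither is an anchor. If it is $2a$, only the second is an anchor, of the letter $a$. If it is $2a+1$, only the first is an anchor, of the letter $a$.

Take a shortest grammar for $\phi(w)$. Call a symbol *large* if its expansion contains at least two ones, and *small* otherwise. A large nonterminal has the same anchors, of the same letters, in all its occurrences. In the production of each large nonterminal, replace each occurrence of a small symbol by the letter whose anchor it contains there, or erase it if it contains no anchor. Discard the rules of the small nonterminals. The result is a grammar for $w$ that is no longer than the original one. This proves (13).

Each edited string $z$ has one exceptional run of zeros, of length $1$, $4\sigma+1$ or $4\sigma+2$. No other run has that length, and neither of the adjacent ones is an anchor. The same decoding therefore turns a shortest grammar for $z$ into a grammar for $vu$ that is no longer.

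The exceptional run together with its two adjacent ones occurs only once in $z$. So these ones lie in different children of the root. Consequently the decoded initial production splits into a part for $v$ and a part for $u$. Inserting $\#$ between them proves (14). ∎

### Proof of Theorem 2

Number the letters of each ladder, together with $\#$ where needed, so that $w_0$ has the largest number $\sigma$. Since $\sigma=o(d)$, encoding by $\phi$ increases $L$ by $o(d)$ and never decreases it. In the following list we omit terms $o(d)$. The upper bounds come from (8).

- *Prefix.* In ladder A take $w=\phi(w_d)$ and $v=\phi(\lambda)$. Then $L(w)\le3d$, and $L(v)\ge5d$ by (9). Reversing the strings gives the result for suffixes.
- *Rotation.* In ladder B take $v=\phi(\lambda w_0)$ and $u=\phi(\rho\#)$. Then $L(vu)\le4d$, and $L(uv)\ge7d$ by (10).
- *Insertion.* In ladder B take $w=\phi(w_d)$ and insert 0 after the prefix $\phi(\lambda w_0)$. Then $L(w)\le4d$, and $L(w^+)\ge7d$ by (14) and (10).
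- *Deletion and substitution.* In ladder C take $w=\phi(\lambda)\phi(w_0)\phi(\rho)$ and edit the anchor of the displayed $\phi(w_0)$. Then $L(w)\le5d$, and $L(w^-),L(w^*)\ge9d$ by (14) and (11).
- *Substring.* In ladder D take $w=\phi(w_d\#w_d)$ and $x=\phi(\rho\#\lambda)$. Then $L(w)\le3d$, and $L(x)\ge7d$ by (12).
- *Excess length.* In ladder C take $v=\phi(\lambda w_0)$ and $u=\phi(\rho)$. Then $L(vu)\le5d$, and $L(v)+L(u)\ge14d$ by (11).

In each case the lower limit of the ratio is at least $1+\theta$. Theorem 1 then forces $L(w)\to\infty$ and bounds the upper limit by $1+\theta$. ∎

### Proof of Theorem 3

(i) Prune the derivation tree of a shortest grammar so that each nonterminal is expanded only at its leftmost node, as in Rytter (2003). Every non-initial nonterminal occurs at least twice in the productions, so it labels a leaf of the pruned tree. The leaves are disjoint intervals. Hence the expansions of all non-initial nonterminals have total length at most $n$.

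The $k$ non-initial nonterminals on a path have expansions of different lengths, so $k\le\sqrt{2n}$. The first construction in the proof of Theorem 1 costs at most $2k$ for a prefix or a suffix, and at most $4k+1$ for a rotation or an edit. A substring is a prefix of a suffix, so it costs at most $4\sqrt{2n}$.

(ii) Take distinct letters $a,x_1,y_1,\dots,x_d,y_d$. The ladder $w_0=a$, $w_i=x_iy_iw_{i-1}$ is marked, and $w_i=\lambda_ia$. With $2d$ distinct separators, put

$$t:=w_1\#_1w_1\#_2\,w_2\#_3w_2\#_4\cdots w_d\#_{2d-1}w_d\#_{2d}\,\lambda_d.$$

The string $ta$ has length $2d^2+8d+1$ and ends with $w_d$. A repeat contains no separator, so $L^{>1}(ta)=|w_d|=2d+1$. The ladder together with an initial production of length $4d+1$ gives $L(ta)\le7d+1$.

The text $t$ has $N=6d$ blocks, and two of them equal $w_i$ for each $1\le i\le d$. We have $\kappa_i\ge3$ by the argument given for ladder A. Hence (15) and (16) yield $L(t)\ge6d-1+3d=9d-1$. ∎
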